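\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\calG}{\mathcal{G}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\II}{\bm{I}}
\newcommand{\LL}{\bm{L}}
\newcommand{\QQ}{\bm{Q}}
\newcommand{\WW}{\bm{W}}
\newcommand{\zz}{\bm{z}}
\DeclareMathOperator{\sign}{sign}

\title{A Short Proof of the Signed Forest Matrix Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The forest matrix $(\II+\LL)^{-1}$ of a signed digraph governs opinion formation in networks with both friendly and hostile ties. The signed forest matrix theorem of Sun and Zhang writes each of its entries as a ratio of two sums over spanning forests that may contain negative cycles. Their proof evaluates a determinant and its cofactors. In this paper, we prove the theorem in full without determinants, induction or random walks. We group together the forests that differ only in the edge leaving one node. Within a group, the error in the linear equation at that node is a sum of differences, and these cancel in pairs. The argument extends to negative cycles an edge exchange known for Markov chains. The two determinant identities of the original proof follow as a corollary.
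\end{abstract}

\section{Introduction}

The forest matrix of a graph with Laplacian $\LL$ is $\QQ=(\II+\LL)^{-1}$. It takes its name from the theorem of Chebotarev and Shamis~\cite{ChSh97}, by which the entry $q_{ij}$ for an unsigned graph is the fraction of spanning rooted forests in which $j$ is the root of $i$. This formula makes it possible to estimate $\QQ$ by sampling forests.

Negative edges change both the objects being counted and their weights. Sun and Zhang~\cite[Theorem~4.3]{SuZh26} proved that the formula holds for signed digraphs after three modifications: a forest may contain negative cycles, each such cycle doubles its weight, and the numerator records the sign of the path from $i$ to $j$. Their estimators all rest on this signed forest matrix theorem. To prove it, they expand $\det(\II+\LL)$ over permutations, expand each term over mappings, and remove positive cycles by inclusion and exclusion. They then adapt the calculation to cofactors, keeping track of inversion numbers, and apply Cramer's rule.

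In this paper, we check directly that the proposed matrix inverts $\II+\LL$. Our contributions are the following.

(i) We give a self-contained proof of the signed forest matrix theorem, including the invertibility of $\II+\LL$. It consists of one identity, verified term by term, and an interchange of two summation variables.

(ii) We deduce the determinant and cofactor formulas of~\cite[Lemmas~4.1 and~4.2]{SuZh26} from the theorem, so the shorter route also recovers the intermediate results of the original one.

\section{Related Work}

Forest expansions with weighted cycles have a long history. Zaslavsky~\cite{Za82} gave a matrix tree theorem for undirected signed graphs, and Chaiken~\cite{Ch82} extended his all minors matrix tree theorem to signed graphs. Forman~\cite{Fo93} and Kenyon~\cite{Ke11} expanded the determinant of a Laplacian with a connection over cycle-rooted forests. Kassel and L\'evy~\cite{KaLe20} gave a concise common proof of such determinant formulas, building on Zeilberger's argument~\cite{Ze85}.

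The inverse matrix has also been studied in graph signal processing. For undirected graphs with a unitary connection, Jaquard et al.~\cite{JaFa22,JaAm24} showed that one obtains an unbiased estimator by propagating the value at each root through its tree and assigning zero to the components with a cycle. The vector $\zz(\phi)$ used below is the signed, directed form of that estimator, which also appears in~\cite{SuZh26}. The proof in~\cite{JaFa22} uses Cramer's rule and the Cauchy--Binet formula, applied to a factorization of the Laplacian that requires it to be Hermitian.

The closest predecessor of our method concerns unsigned graphs. Pitman and Tang~\cite[Section~2]{PiTa18} verify the forest formula for the hitting probabilities of a Markov chain by exchanging the edge that leaves one node; see also Catoni's treatment of the Freidlin--Wentzell formulas~\cite{Ca99}. We borrow this idea, and when all edges are positive our argument is essentially that of Pitman and Tang. In their setting an edge that closes a cycle contributes nothing. What we add is that an edge closing a negative cycle contributes exactly as a forest of doubled weight and value zero would, so the same exchange cancels it. We are not aware of an earlier proof of the signed theorem along these lines.

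\section{Preliminaries}

We use the notation of~\cite{SuZh26}. Let $\calG=(V,E,w)$ be a signed digraph on $V=\{1,\ldots,n\}$, in which each edge $(i,k)\in E$ has a sign $w_{ik}\in\{+1,-1\}$. Paths and cycles are directed. The sign of a path or cycle is the product of the signs of its edges, and a path with no edges is positive. The proof in~\cite{SuZh26} treats graphs without self-loops. They may be allowed here, provided that each is counted as a cycle.

Write $N(i)=\{k:(i,k)\in E\}$ and $d_i=|N(i)|$. The signed Laplacian is $\LL=\bm{D}-\bm{A}$, where $\bm{D}=\operatorname{diag}(d_1,\ldots,d_n)$ and $\bm{A}$ has entry $w_{ik}$ at each $(i,k)\in E$ and zeros elsewhere. Equivalently, for every vector $\zz$,
\begin{equation}\label{eq-L}
(\LL\zz)_i=\sum_{k\in N(i)}(z_i-w_{ik}z_k).
\end{equation}
The entries of the identity matrix $\II$ are denoted by $\delta_{ij}$.

\section{Forest Matrix Theorem by Edge Exchange}

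\subsection{Generalized Spanning Converging Forests}

In this subsection, we recall the objects counted by the theorem. A \emph{generalized spanning converging forest}, or \emph{forest} for short, is a set $\phi\subseteq E$ that has at most one edge leaving each node and contains no positive cycle. Its weight is $w(\phi)=2^{n^-(\phi)}$, where $n^-(\phi)$ is its number of cycles. A node with no outgoing edge in $\phi$ is a \emph{root}. The walk that starts at a node and follows the edges of $\phi$ either stops at a root or runs into a cycle.

Let $\calF$ be the set of all forests. Let $\calF_{kj}$ consist of those in which the walk from $k$ stops at the root $j$, and call this walk $P_{kj}$. In particular, $\calF_{ii}$ is the set of forests in which $i$ is a root. Put
\[
w(\calF)=\sum_{\phi\in\calF}w(\phi),\qquad
w(\calF_{kj})=\sum_{\phi\in\calF_{kj}}\sign(P_{kj})\,w(\phi).
\]

\subsection{Exchanging the Edge That Leaves a Node}

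In this subsection, we state the identity on which the proof rests. Fix two nodes $i$ and $j$, possibly equal. To each forest $\phi$ attach the vector $\zz(\phi)$ with entries
\[
z_k(\phi)=
\begin{cases}
\sign(P_{kj}) & \text{if }\phi\in\calF_{kj},\\
0 & \text{otherwise},
\end{cases}
\]
so that $w(\calF_{kj})=\sum_{\phi\in\calF}w(\phi)z_k(\phi)$. If $(u,v)\in\phi$, then the walk from $u$ is this edge followed by the walk from $v$. Hence
\begin{equation}\label{eq-step}
z_u(\phi)=w_{uv}\,z_v(\phi)\qquad\text{for every }(u,v)\in\phi.
\end{equation}

For $\psi\in\calF_{ii}$, let the \emph{class} $[\psi]$ consist of $\psi$ and of those sets $\psi\cup\{(i,k)\}$, $k\in N(i)$, that are forests. The classes partition $\calF$, because deleting the edge leaving $i$, if there is one, turns any forest into a member of $\calF_{ii}$. The following lemma computes the error that $\zz(\phi)$ makes in the $i$-th equation for the $j$-th column of $\QQ$.

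\begin{lemma}\label{le-exchange}
For every $\psi\in\calF_{ii}$ and every $\phi\in[\psi]$,
\begin{equation}\label{eq-exchange}
\bigl((\II+\LL)\zz(\phi)\bigr)_i-\delta_{ij}
=\sum_{\phi'\in[\psi]}\frac{w(\phi')}{w(\psi)}\bigl(z_i(\phi)-z_i(\phi')\bigr).
\end{equation}
\end{lemma}

For example, take four nodes with positive edges $(1,2),(2,1),(3,1)$ and negative edges $(1,3),(1,4)$. Let $i=1$, $j=4$ and $\psi=\{(2,1),(3,1)\}$. When added to $\psi$, the edge $(1,2)$ closes a positive cycle, $(1,3)$ closes a negative cycle, and $(1,4)$ closes none. The first row of $\II+\LL$ is $(4,-1,1,1)$. Table~\ref{tb-example} lists the three forests of the class, whose weighted errors add up to $1+2-3=0$.

\begin{table}[htbp]
\centering
\caption{One class of forests in a toy signed graph.}\label{tb-example}
\begin{tabular}{lccc}
\toprule
Forest $\phi$ & $w(\phi)$ & $\zz(\phi)^\top$ & Either side of \eqref{eq-exchange}\\
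\midrule
$\psi$ & $1$ & $(0,0,0,1)$ & $1$\\
$\psi\cup\{(1,3)\}$ & $2$ & $(0,0,0,1)$ & $1$\\
$\psi\cup\{(1,4)\}$ & $1$ & $(-1,-1,-1,1)$ & $-3$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Signed Forest Matrix Theorem}

After multiplication by $w(\phi)$, the summand in \eqref{eq-exchange} is antisymmetric in $\phi$ and $\phi'$. The weighted errors therefore cancel in every class, and this gives the theorem of Sun and Zhang.

\begin{theorem}[Signed Forest Matrix Theorem~\cite{SuZh26}]\label{th-main}
For every signed digraph $\calG=(V,E,w)$, the matrix $\II+\LL$ is invertible, and the entries of $\QQ=(\II+\LL)^{-1}$ are
\[
q_{ij}=\frac{w(\calF_{ij})}{w(\calF)}\qquad(i,j\in V).
\]
\end{theorem}

Theorem~\ref{th-main} speaks only of a ratio, but it also identifies the numerator and denominator separately. Let $(\II+\LL)_{-j,-i}$ be $\II+\LL$ with row $j$ and column $i$ removed.

\begin{corollary}\label{co-det}
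For every signed digraph and all $i,j\in V$, we have $\det(\II+\LL)=w(\calF)$ and $\det(\II+\LL)_{-j,-i}=(-1)^{i+j}w(\calF_{ij})$.
\end{corollary}

\section{Comparison with Existing Proofs}

Table~\ref{tb-compare} lists what each route to the inverse formula requires. The earlier routes that allow negative cycles pass through determinants. However briefly $\det(\II+\LL)$ is evaluated, it supplies only the denominator, and the cofactors must still be identified with their signs. In Theorem~\ref{th-main} neither quantity is computed. No permutation appears, all sums run over neighbors or forests, and the factor $2$ for a negative cycle comes from the equality $z_i-(-z_i)=2z_i$. The only outside fact used is that a square matrix with a right inverse is invertible.

\begin{table}[htbp]
\centering\small
\caption{Ingredients of proofs of the inverse formula with cycles.}\label{tb-compare}
\begin{tabular}{p{3.1cm}p{3.9cm}p{7.6cm}}
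\toprule
Proof & Setting & Ingredients\\
\midrule
Via Chaiken~\cite{Ch82} & Signed graphs, all minors & Determinant expansion, parity of linkings, cancellation of terms, Cramer's rule\\[2pt]
Jaquard et al.~\cite{JaFa22} & Undirected graphs with a unitary connection & Cauchy--Binet for the determinant and cofactors, determinants of trees and unicycles, Cramer's rule\\[2pt]
Sun and Zhang~\cite{SuZh26} & Signed digraphs & Permutation expansions of the determinant and cofactors, inversion numbers, inclusion and exclusion, Cramer's rule\\[2pt]
This paper & Signed digraphs & One row of $\II+\LL$, antisymmetry of a double sum\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusions}

In this paper, we proved the signed forest matrix theorem by exchanging a single edge, and we derived the determinant and cofactor formulas from it. The proof also shows that the cancellation is local. The linear equation at node $i$ already holds on weighted average over each class of at most $1+d_i$ forests that agree away from $i$.

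\appendix

\section{Proofs}

The first two subsections contain the whole proof of Theorem~\ref{th-main}.

\subsection{Proof of Lemma~\ref{le-exchange}}

\begin{proof}
By \eqref{eq-L}, the left side of \eqref{eq-exchange} equals
\[
\bigl[z_i(\phi)-\delta_{ij}\bigr]+\sum_{k\in N(i)}\bigl[z_i(\phi)-w_{ik}z_k(\phi)\bigr].
\]
Since $i$ is a root of $\psi$, we have $z_i(\psi)=\delta_{ij}$, so the first bracket is the term $\phi'=\psi$ on the right side. We match the bracket of $k\in N(i)$ with $\phi'=\psi\cup\{(i,k)\}$.

\emph{Suppose that the walk from $k$ in $\psi$ avoids $i$.} Then $(i,k)$ closes no cycle, so $\phi'$ is a forest and $w(\phi')=w(\psi)$. The walk from $k$ is the same in $\phi$ and $\phi'$, so \eqref{eq-step} gives $w_{ik}z_k(\phi)=w_{ik}z_k(\phi')=z_i(\phi')$. The bracket is thus the term of $\phi'$.

\emph{Suppose that the walk from $k$ in $\psi$ reaches $i$.} Then $(i,k)$ closes exactly one new cycle $C$. The path from $k$ to $i$ also lies in $\phi$, and applying \eqref{eq-step} along it gives $w_{ik}z_k(\phi)=\sign(C)\,z_i(\phi)$. If $C$ is positive, the bracket is $0$, and $\phi'$ has no term because it is not a forest. If $C$ is negative, the bracket is $2z_i(\phi)$. This is the term of $\phi'$, because $w(\phi')=2w(\psi)$ and, as $i$ lies on $C$, $z_i(\phi')=0$.
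\end{proof}

\subsection{Proof of Theorem~\ref{th-main}}

\begin{proof}
Let $\WW$ be the matrix with entries $w(\calF_{kj})$, and fix $i,j\in V$. Multiply \eqref{eq-exchange} by $w(\phi)$ and sum over all forests, class by class. Since $\sum_{\phi\in\calF}w(\phi)\zz(\phi)$ is the $j$-th column of $\WW$, we get
\[
\bigl((\II+\LL)\WW\bigr)_{ij}-w(\calF)\,\delta_{ij}
=\sum_{\psi\in\calF_{ii}}\frac{1}{w(\psi)}\sum_{\phi,\phi'\in[\psi]}w(\phi)\,w(\phi')\bigl(z_i(\phi)-z_i(\phi')\bigr).
\]
Each inner sum changes sign when $\phi$ and $\phi'$ are interchanged, so it is zero. Hence $(\II+\LL)\WW=w(\calF)\II$. The empty set is a forest, so $w(\calF)\ge1$, and $\WW/w(\calF)$ is the inverse of $\II+\LL$.
\end{proof}

\subsection{Proof of Corollary~\ref{co-det}}

\begin{proof}
We prove the first identity by induction on $|E|$. If $E$ is empty, both sides equal $1$. Otherwise choose $i$ with $d_i>0$, delete all edges leaving $i$, and let $\LL'$ be the Laplacian of the resulting graph. The forests of this graph are exactly the members of $\calF_{ii}$, and $\II+\LL'$ is $\II+\LL$ with row $i$ replaced by row $i$ of $\II$. Expansion along that row and the induction hypothesis give
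\[
\det(\II+\LL)_{-i,-i}=\det(\II+\LL')=w(\calF_{ii})\ge1.
\]
By Cramer's rule, $q_{ii}=w(\calF_{ii})/\det(\II+\LL)$. Comparison with Theorem~\ref{th-main} yields $\det(\II+\LL)=w(\calF)$.

For arbitrary $i$ and $j$, Cramer's rule and Theorem~\ref{th-main} now give
\[
\det(\II+\LL)_{-j,-i}=(-1)^{i+j}q_{ij}\det(\II+\LL)=(-1)^{i+j}w(\calF_{ij}).\qedhere
\]
\end{proof}

\end{document}
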